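# Condition-Number-Free Matrix Factorization by Plain Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) is commonly believed to need a number of iterations polynomial in the condition number to factorize a matrix. This belief underlies the advantages claimed for preconditioned methods and for Muon. We show that learning rates alone can remove the dependence. For symmetric factorization with a $d\times k$ factor, we construct a schedule of positive learning rates under which plain GD reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon)+\log(dk))$ iterations from a Gaussian initialization. The schedule uses only an upper bound on the norm of the target, and it works for every target of rank at most $k$, whatever its condition number. The proof rests on a power law whose non-integer exponent is created by the discretization error of GD. For in-context learning with linear transformers, we show that the comparison with Muon depends on the parameterization. With separate key and query matrices, GD needs only logarithmically many iterations in the condition number. When they are merged, Muon is exponentially faster than Adam under any tuning.

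## 1 Introduction

Muon (Jordan et al., 2024) replaces a matrix-valued gradient by its polar factor, and its success is often attributed to preconditioning. The clearest support for this view comes from matrix factorization, where Ma, Huang, Chi and Chen (2026) proved that Muon converges at a rate independent of the condition number. This paper asks whether orthogonalizing the gradient is *necessary* for such a guarantee.

### 1.1 Gradient descent, Muon and prior theory

For a function $f$ of a matrix variable, GD and simplified (momentum-free) Muon are the iterations

$$X_{t+1}=X_t-\eta_t\nabla f(X_t)\qquad\text{and}\qquad X_{t+1}=X_t-\eta_t\,\mathrm{msign}(\nabla f(X_t)).$$

Here $\mathrm{msign}$ replaces every nonzero singular value by one.

Suppose the matrix to be factorized has condition number $\kappa$. With a constant learning rate, GD takes $O(\kappa\log(1/\varepsilon))$ iterations under exact parameterization (Chi et al., 2019). The known bounds are worse under over-parameterization (Stöger and Soltanolkotabi, 2021; Xiong et al., 2024). Jain et al. (2017, Theorem 3.5) proved an $\Omega(\kappa)$ lower bound for constant learning rates on the closely related square-root problem.

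Ma et al. (2026) showed that Muon with geometrically decaying learning rates needs only $O(\log(1/\varepsilon))$ iterations. They compared this with a folklore lower bound of $\kappa\log(1/\varepsilon)$ for GD. They also analyzed a linear transformer, and proved lower bounds for SignGD as a proxy for Adam.

These comparisons leave two questions open. First, Muon is given a designed schedule, so how fast is GD with the same freedom? Second, the SignGD bounds use an initialization chosen against the schedule, so is Adam itself slow when it starts where Muon does?

### 1.2 This paper: preconditioning with learning rates alone

We answer both questions on the two problems of Ma et al. (2026).

- *Matrix factorization.* Plain GD attains a condition-number-free rate, under both exact parameterization and over-parameterization (Theorem 1). It uses no momentum, weight decay or normalization. The iteration count is within one factor of $\log(1/\varepsilon)$ of Muon's rate and of a lower bound for all schedules (Theorem 2).
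- *In-context learning with linear transformers.* When the key and query matrices are trained separately, GD depends only logarithmically on the condition number $\kappa_S$ of the covariance (Theorem 3). When their product is trained directly, every entrywise-preconditioned method, including Adam, needs $\Omega(\sqrt{\kappa_S})$ iterations from Muon's initialization (Theorem 4).

| problem | algorithm | iterations | reference |
|---|---|---|---|
| matrix factorization | GD, constant rate, exact rank | $\kappa\log\frac1\varepsilon$ | Chi et al. (2019) |
| | simplified Muon | $\log\frac1\varepsilon$ | Ma et al. (2026) |
| | GD, scheduled | $\log^2\frac1\varepsilon$ | Theorem 1 |
| | GD, lower bound | $\log\frac1\varepsilon$ | Theorem 2 |
| transformer, separate weights | GD, scheduled | $\log\frac1\varepsilon\log\frac{\kappa_S}\varepsilon$ | Theorem 3 |
| transformer, merged weights | simplified Muon | $\log\frac{\kappa_S}\varepsilon$ | Ma et al. (2026) |
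| | Adam, lower bound | $\sqrt{\kappa_S}\log\frac1\varepsilon$ | Theorem 4 |

*Table 1: Orders of iteration complexity. Additive logarithmic costs of random initialization are omitted.*

### 1.3 Additional related work

Condition-number-free rates are known for explicitly preconditioned methods such as ScaledGD (Tong et al., 2021; Zhang et al., 2021; Xu et al., 2023). Muon's behavior on factorization and quadratic problems has been studied further by Kang et al. (2026), Gonon et al. (2026) and Parviz et al. (2026). Rhee et al. (2026) use a learning-rate spike to align Muon's iterates.

Among results on acceleration through learning rates alone, Chebyshev steps give $\sqrt\kappa$ on quadratics (Young, 1953), and silver steps give about $\kappa^{0.79}$ on strongly convex functions (Altschuler and Parrilo, 2025). Closest to our setting, Davis et al. (2024) obtain local, nearly linear convergence for over-parameterized problems. They use adaptive long steps, and their constants depend on the instance. Large steps are also known to cause catapults (Lewkowycz et al., 2020) and chaos (Liang and Montúfar, 2025). Arora et al. (2018) proposed that factored parameterizations precondition GD.

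Our proofs borrow several ideas.

- The Newton–Schulz iteration (Björck and Bowie, 1971; Higham, 2008) is well known to be a gradient method for an orthogonality penalty.
- The reduction to scalar sequences and the comparison with an aligned trajectory follow Ma et al. (2026).
- The use of a small iterate to perform a power step follows Stöger and Soltanolkotabi (2021).
- Lemma 1 is a quantitative instance of the near-constancy of the Karlin–McGregor function (Karlin and McGregor, 1968; Dubuc, 1982).
- Lemma 5 is the averaging argument of Wegner (1981), and Theorem 4 adapts the chain construction of Nesterov (2004).

Composite approximations of roots appear in Gawlik and Nakatsukasa (2019) and Yeon (2025). The maps composed there are not restricted to GD steps.

### 1.4 Notation

We write $\|\cdot\|$ for the spectral norm, $\sigma_i$ for the $i$-th largest singular value, and $\odot$ for the entrywise product. For a $d\times k$ matrix we put $m=\min\{d,k\}$. Such a matrix is *semi-orthogonal* if its $m$ singular values equal one. The $J$-fold composition of a map $g$ is $g^J$. All constants in $O(\cdot)$ are absolute.

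## 2 Main results: two case studies

### 2.1 Matrix factorization

Let $M\in\mathbb R^{d\times d}$ be positive semidefinite with rank at most $k$. We minimize $f(U)=\frac14\|UU^\top-M\|_{\rm F}^2$ over $U\in\mathbb R^{d\times k}$ by GD:

$$U_{t+1}=U_t-\eta_t(U_tU_t^\top-M)U_t. \tag{1}$$

As in Ma et al. (2026), an upper bound on $\|M\|$ is assumed known. After rescaling, $0\preceq M\preceq I$.

#### 2.1.1 Convergence guarantees for GD

Our guarantee has a relative tolerance $\delta$ and an absolute tolerance $\varepsilon$:

$$(1-\delta)M-\varepsilon I\ \preceq\ U_TU_T^\top\ \preceq\ (1+\delta)M+\varepsilon I. \tag{2}$$

**Theorem 1.** *Let $\delta,\varepsilon,p\in(0,1/2]$ and $N=\log\frac1\delta\cdot\log\frac1{\delta\varepsilon}$.*

*(a) Let $k\ge d$ and $U_0=2O$ with $OO^\top=I_d$. There are $T=O(N)$ positive learning rates, depending only on $(\delta,\varepsilon)$, such that (2) holds for every $0\preceq M\preceq I$.*

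*(b) Let $d,k\ge1$ and $\alpha>0$ be arbitrary, and let $U_0$ have independent $\mathcal N(0,\alpha^2)$ entries. Put $N'=N+\log(dk/p)+|\log\alpha|$. There are $T=O(N')$ positive learning rates such that, for every $0\preceq M\preceq I$ of rank at most $k$, (2) holds with probability at least $1-p$. The rates depend only on $(\delta,\varepsilon,p,d,k,\alpha)$, except that one of them is drawn at random when $k<d$.*

*The learning rates, their reciprocals and the norms of the iterates are at most $e^{O(N)}$ in (a). They are at most $e^{O(N')}$ on the event in (b).*

Taking $\delta=\varepsilon$ gives $\|U_TU_T^\top-M\|\le2\varepsilon$ with $N=O(\log^2(1/\varepsilon))$. Neither the schedule nor the initialization involves $\kappa$ or the rank.

Alternatively, suppose the nonzero eigenvalues of $M$ are at least $1/\kappa$, and take $\delta=0.01$ and $\varepsilon=0.01/\kappa$. Then $N=O(\log\kappa)$ for $\kappa\geq 2$, and every nonzero eigenvalue is learned to within two percent.

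*Remark 1.* Near the trajectory, each step is $e^{O(N')}$-Lipschitz in the iterate and in the learning rate. Perturbations of size $e^{-CN'^2}$ per step, for a large constant $C$, therefore change $U_TU_T^\top$ by at most $\varepsilon$. Polylogarithmically many bits of precision suffice.

#### 2.1.2 Comparisons with other optimizers

Theorem 1 shows that no lower bound polynomial in $\kappa$ holds for GD with general schedules from these initializations. It improves on the earlier rates for GD exponentially in $\kappa$.

Muon remains faster by a logarithmic factor, and its iterates stay bounded, whereas ours become very large along the way. On the other hand, for $k<d$ the guarantee of Ma et al. (2026) needs an initialization that is sufficiently small in terms of $\kappa$ and $\varepsilon$. Theorem 1(b) allows any scale.

Our result is consistent with the classical $\sqrt\kappa$ barrier. At a scalar minimizer $u=\sqrt\lambda$, the $T$-step map has derivative $\prod_t(1-2\eta_t\lambda)$. Making this small for all $\lambda\in[1/\kappa,1]$ requires $T=\Omega(\sqrt\kappa)$. Our schedule is not a local contraction: it first moves far from the solution and then lands on it.

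For fixed $\delta$, the count in Theorem 1(a) is optimal.

**Theorem 2.** *Let $\delta\le1/2$, $\varepsilon\le1/10$, and $U_0=\alpha O$ with $OO^\top=I_d$. If fixed real learning rates achieve (2) for all $0\preceq M\preceq I$, then $T\ge\log_9\frac1{10\sqrt\varepsilon}$.*

The proof is in Appendix B.

#### 2.1.3 Intuition

Let $g_h(X)=(1+h)X-hXX^\top X$, so that $g_{1/2}$ is the Newton–Schulz map. Write $U^+$ for the result of one step of (1) from $U$. We use three exact ways of rewriting that step:

$$U^+=-\eta\,(UU^\top-M-\eta^{-1}I)U, \tag{3}$$

$$U^+=\frac{L}{1+h}\Big(g_h(X)+\frac h{L^2}MX\Big)\quad\text{if }U=LX,\ \ \eta=\frac h{(1+h)L^2}, \tag{4}$$

$$U^+=L\Big(X-cXX^\top X+\frac c{L^2}MX\Big)\quad\text{if }U=LX,\ \ \eta=\frac c{L^2}. \tag{5}$$

By (3), one long step launches the iterate to a large scale $L$, where $M$ is almost invisible. We call (4) a *warm-up step*: it replaces $L$ by $L/(1+h)$, so repeating it raises the learning rate geometrically while running a Newton–Schulz iteration. We call (5) with $c\approx1$ a *collapse step*: it cancels the semi-orthogonal part of $X$ and exposes the small residual.

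GD can thus orthogonalize its own iterate. That is not enough to imitate Muon, because GD stores only one matrix, and orthogonalizing it erases the singular values. The square roots of the eigenvalues have to come from the residual.

The scalar map $g_h$ has derivative $1+h$ at $0$ and $1-2h$ at $1$. An orbit started at a small $w$ therefore ends at a distance from $1$ roughly proportional to $w^{-\gamma(h)}$, where

$$\gamma(h)=-\frac{\log(1-2h)}{\log(1+h)}=2+3h+O(h^2). \tag{6}$$

Gradient flow would give the exponent $2$. The excess is a discretization effect, and we tune it so that $n\gamma(h)=2n+\frac12$ for a power of two $n$. Newton–Schulz steps square the residual, and long steps from a small iterate multiply it by $\lambda$. Up to scale factors, each eigenvalue then follows the chain

$$\lambda\ \xrightarrow{\text{ slow warm-up }}\ \lambda^{-\gamma}\ \xrightarrow{\ \log_2n\text{ squarings }}\ \lambda^{-2n-1/2}\ \xrightarrow{\ 2n+1\text{ long steps }}\ \sqrt\lambda .$$

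The power law carries a correction that is periodic in $\log\lambda$. The key fact is that this correction is exponentially small in $1/h$, so $n\asymp\log(1/\delta)$ suffices.

### 2.2 In-context learning with linear transformers

Let $S$ be an empirical covariance matrix with $\kappa_S^{-1}I\preceq S\preceq I$. Ma et al. (2026) study the risk of a one-layer linear transformer, which has the following form and gradient:

$$f(Q)=\tfrac12\operatorname{tr}\big((SQ-I)S(SQ-I)^\top\big),\qquad\nabla f(Q)=S^2QS-S^2. \tag{7}$$

Here $Q=W_K^\top W_Q$ merges the key and query matrices. Their Theorem 3 implies that Muon, run on $Q$ from $Q_0=0$, attains $\|SQ_T-I\|\le\varepsilon$ in $O(\log(\kappa_S/\varepsilon))$ iterations.

**Convergence guarantees for GD.** If the two matrices are kept separate, GD nearly matches this bound.

**Theorem 3.** *Let $\alpha,\varepsilon\in(0,1/2]$. Run GD on $(W_K,W_Q)\mapsto f(W_K^\top W_Q)$ from $W_K=W_Q=\alpha O$, where $O^\top O=I_d$. There are $T=O\big(\log\frac1\varepsilon\log\frac{\kappa_S}\varepsilon\big)$ positive learning rates, depending only on $(\alpha,\varepsilon,\kappa_S)$, such that the final product $Q_T$ satisfies $\|SQ_T-I\|\le\varepsilon$ for every such $S$.*

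**Comparisons with other optimizers.** For the merged problem, call a method *entrywise-preconditioned* if $Q_0=0$ and

$$Q_{t+1}=\sum_{i\le t}D_{t,i}\odot\nabla f(Q_i). \tag{8}$$

The matrices $D_{t,i}$ are arbitrary, and may depend on $S$ and on the whole past. The class contains GD, SignGD, Adam and AdamW, with any momentum, weight decay and learning rates.

**Theorem 4.** *Let $\kappa_S\ge4$ and $0<\varepsilon<1/24$. There is a covariance $\kappa_S^{-1}I\preceq S\preceq I$, of dimension $O(\sqrt{\kappa_S}\log(1/\varepsilon))$, on which every entrywise-preconditioned method needs*

$$T\ge\frac{\sqrt{\kappa_S}}{12}\log\frac1{24\varepsilon}$$

*iterations to attain $\|SQ_T-I\|\le\varepsilon$.*

The exponent is smaller than in the SignGD bound of Ma et al. (2026). In return, the theorem covers Adam itself and uses the same initialization as Muon. Theorems 3 and 4 together show that Muon's exponential advantage on (7) is real, and that factoring the weights gives GD a comparable advantage. Theorem 4 is proved in Appendix C.

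## 3 Analysis for matrix factorization (proof of Theorem 1)

Step 1 builds the schedule for a scalar problem. Step 2 transfers it to iterates that are nearly aligned with $M$. Step 3 shows that GD can orthogonalize its iterate, and Step 4 uses this to produce the alignment. Throughout, $\mu=\varepsilon/18$.

### 3.1 Step 1: dynamics of GD in the scalar case

Consider

$$u_{t+1}=u_t-\eta_t(u_t^2-\lambda)u_t,\qquad\lambda\in[0,1]. \tag{9}$$

We first record two properties of $g_h$. Let $0<h\le1/2$, $x\in(0,1]$, $y=x^2$ and $y_+=g_h(x)^2$. Then

$$y_+=(1+h)^2y\Big(1-\frac{hy}{1+h}\Big)^2,\qquad1-y_+=(1-y)\big(1-2hy-h^2y(1-y)\big). \tag{10}$$

The last factor lies between $0$ and $(1-\frac{hy}{1+h})^2$. Hence $g_h$ maps $(0,1]$ into itself, and each application divides $(1-y)/y$ by at least $(1+h)^2$. With $y_J=g_h^J(x)^2$, this gives

$$0\le1-y_J\le\frac{1-y_J}{y_J}\le\big((1+h)^Jx\big)^{-2}. \tag{11}$$

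The next lemma sharpens (11) to an almost exact power law. It is proved in Appendix A.1.

**Lemma 1 (Power law).** *There is an absolute constant $h_0>0$ with the following property. For each $0<h\le h_0$ there is a number $c_h=O(h)$ such that, for all $w\in(0,1/2]$ and $J\ge0$,*

$$1-g_h^J(w)^2=W^{-\gamma(h)}\exp\Big(-c_h+O\big(w^2+W^{-2}+e^{-\pi/h}\big)\Big),\qquad W=(1+h)^Jw.$$

**Lemma 2 (Scalar schedule).** *There are a number $K\geq1$ and $T_0=O(N)$ positive learning rates, depending only on $(\delta,\varepsilon)$, such that the recursion (9) with $u_0=K$ satisfies*

$$|u_{T_0}^2-\lambda|\le\delta\lambda+8\mu\quad\text{and}\quad|u_{T_0}|\le3/2\qquad\text{for all }\lambda\in[0,1].$$

*Moreover, put $\hat u_t=1+\max_{\lambda\in[0,1]}|u_t|$ and $\Gamma=\prod_{t<T_0}(1+4\eta_t\hat u_t^2)$. Then $\Gamma$, $\hat u_t$, $\eta_t$ and $1/\eta_t$ are all at most $e^{O(N)}$.*

*Proof of Lemma 2.* **Parameters.** Let $n=2^j$ be the least power of two with $n\ge\max\{n_0,\log(1/\delta)\}$, where $n_0$ is a large absolute constant. By (6) and the intermediate value theorem, there is $h\in[\frac1{7n},\frac1{5n}]$ for which $\gamma=\gamma(h)$ satisfies $n\gamma=2n+\frac12$. Let $J$ be the least integer with $(1+h)^J\ge e^{2n}\mu^{-3}$. Set

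$$K=e^n,\qquad R=e^{-n}(1+h)^J,\qquad\omega=\tfrac43\big(\tfrac34e^{-c_h}R^{-\gamma}\big)^n,$$

$$L=\mu^{2n+1}/\omega,\qquad L_0=(1+h)^J(3/2)^jL.$$

Since $c_h=O(1/n)$ and $\gamma>2$, we have $\omega\le R^{-2n}\le\mu^{6n}e^{-2n^2}$. Consequently

$$L^{-2}=\omega^2\mu^{-4n-2}\le\omega e^{-3n}, \tag{12}$$

and in particular $L\ge10$. Both $J$ and $\log L_0$ are $O(n(n+\log(1/\mu)))=O(N)$. Write $\bar\lambda=\lambda+\mu\in[\mu,3/2]$.

**Two steps load the eigenvalue.** Take $\eta_0=L_0e^{-2n}/2\ge1$. Put $B=K^2-1/\eta_0$ and $A=\eta_0KB\ge B$. By (3), $u_1=-Ax$ with $x=1-\lambda/B$. Next take $\eta_1=c/A^2$ with $c=(1+\mu/B)^{-2}$. By (5),

$$-u_2=Axc\Big[\frac{\bar\lambda}B\Big(2+\frac{\mu-\lambda}B\Big)+\frac\lambda{A^2}\Big]=\frac{2A}B\,\bar\lambda\,e^{O(1/B)}.$$

Thus $-u_2=L_0w$, where $w=e^{-n}\bar\lambda\exp(O(e^{-2n}))$. The recursion is odd in $u$, so we drop the sign from now on.

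**Warm-up creates the power.** Take $J$ warm-up steps (4) with parameter $h$, followed by $j$ with parameter $1/2$. Let $L_i$ be the scale after $i$ of these steps, so that $L_{J+j}=L$, and let $L_ix_i$ be the iterate. Let $\bar x_i\in(0,1]$ be the sequence obtained from $\bar x_0=w$ by omitting the term containing $\lambda$ in (4).

We claim that $|x_i-\bar x_i|\le2L_i^{-2}$. Suppose this holds at $i$, and let $h'$ be the current parameter. Then $|x_i|\le1.02$, and $|g_{h'}'|\le1+h'$ on $[-1.02,1.02]$. Therefore

$$|x_{i+1}-\bar x_{i+1}|\le\big(2(1+h')+1.02h'\big)L_i^{-2}\le2(1+h')^2L_i^{-2}=2L_{i+1}^{-2},$$

which proves the claim.

Put $\rho_i=1-\bar x_i^2$. We have $w=O(e^{-n})$, $(1+h)^Jw\ge e^n/2$ and $e^{-\pi/h}\le e^{-2n}$. Lemma 1 gives

$$\rho_J=e^{-c_h}(R\bar\lambda)^{-\gamma}\exp(O(e^{-2n})),\qquad\text{and so}\qquad\rho_J=O(e^{-2n}).$$

For parameter $1/2$, identity (10) reads $\frac34\rho_{i+1}=(\frac34\rho_i)^2(1+\rho_i/3)$. We apply it $j$ times, noting that $\rho_i$ decreases, and obtain

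$$\rho_{J+j}=\tfrac43\big(\tfrac34\rho_J\big)^ne^{O(n\rho_J)}=\omega\,\bar\lambda^{-2n-1/2}\exp(O(ne^{-2n})). \tag{13}$$

**One step extracts the residual.** Take the collapse step (5) with $c=1$. With $x=x_{J+j}$, the new iterate is

$$u=Lx\,(1-x^2+\lambda L^{-2})=Lx\big(\rho_{J+j}+O(L^{-2})\big).$$

Since $\bar\lambda^{-2n-1/2}\ge e^{-n}$, the bounds (12) and (13) give $L^{-2}=O(e^{-2n}\rho_{J+j})$. Also $x=1+O(e^{-2n})$. Writing $v=\mu/\bar\lambda\in(0,1]$, we conclude that

$$u=\phi\,v^{2n+1}\sqrt{\bar\lambda},\qquad|\phi^2-1|=O(ne^{-2n})\le e^{-n}\le\delta.$$

**Long steps restore the exponent.** Take $2n+1$ steps with learning rate $1/\mu$. Each maps $u$ to $u(\bar\lambda-u^2)/\mu$. When $i$ steps remain, write the iterate as $\phi_iv^i\sqrt{\bar\lambda}$. Then

$$\phi_{2n+1}=\phi,\qquad\phi_{i-1}=\phi_i(1-\phi_i^2v^{2i}).$$

By induction, $\phi_i^2\le3/2$ and $0\le\phi_i^2-\phi_{i-1}^2\le2\phi_i^4v^{2i}\le\frac92v^{2i}$.

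It follows that $0\le\phi^2-\phi_0^2\le6v^2$. For $v\le1/2$ this comes from summing the series, and for $v>1/2$ from $\phi^2\le3/2$. As $u_{T_0}^2=\phi_0^2\bar\lambda$, we get $|u_{T_0}|\le3/2$ and

$$|u_{T_0}^2-\lambda|\le\delta\bar\lambda+6v^2\bar\lambda+\mu\le\delta\lambda+8\mu .$$

**Sizes.** The schedule has $T_0=J+j+2n+4=O(N)$ steps. The bounds on $\hat u_t$ and $\eta_t^{\pm1}$ follow from $\log L_0=O(N)$. In the product $\Gamma$, the first factor is $e^{O(N)}$ and the last $2n+1$ factors are $O(1/\mu)$. Every other factor is $O(1)$, because there the learning rate is at most the inverse square of the current scale. Hence $\Gamma\le e^{O(N)}$. ∎

### 3.2 Step 2: dynamics of GD with a nearly aligned column space

Set $\xi=\mu/\Gamma$, so that $\log(1/\xi)=O(N)$.

**Lemma 3.** *Let $O\in\mathbb R^{d\times k}$ be semi-orthogonal and $P=OO^\top$. Suppose that $\|U_0-KO\|\le\xi$ and $\|M-PMP\|\le\xi$. Then the schedule of Lemma 2 yields (2) with $T=T_0$.*

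*Proof.* Let $\widetilde U_t$ be the GD trajectory for the target $\widetilde M=PMP$, started at $KO$. Regard $u_t$ from Lemma 2 as a polynomial in $\lambda$. Since $P$ commutes with $\widetilde M$ and $PO=O$, induction gives $\widetilde U_t=u_t(\widetilde M)O$. Hence $\widetilde U_t\widetilde U_t^\top=u_t(\widetilde M)^2P$, and

$$\pm\big(\widetilde U_{T_0}\widetilde U_{T_0}^\top-\widetilde M\big)\preceq\delta\widetilde M+8\mu I. \tag{14}$$

Put $\Delta_t=\|U_t-\widetilde U_t\|$. If $\Delta_t\le1$, both iterates have norm at most $\hat u_t$, and so

$$\Delta_{t+1}\le(1+3\eta_t\hat u_t^2+\eta_t)\Delta_t+\eta_t\hat u_t\xi .$$

This implies $\Delta_{t+1}+\xi\le(1+4\eta_t\hat u_t^2)(\Delta_t+\xi)$. By induction, $\Delta_t\le2\xi\Gamma=2\mu\le1$ for all $t\le T_0$.

The two final Gram matrices therefore differ by at most $(\frac32+\frac52)\cdot2\mu=8\mu$. Replacing $\widetilde M$ by $M$ in (14) costs at most $2\xi\le2\mu$. The additive errors total at most $18\mu=\varepsilon$. ∎

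### 3.3 Step 3: orthogonalization by warm-up

For $L\ge10$ and $\nu\in(0,1]$, define

$$J(L,\nu)=\lceil\log_{3/2}(L/\nu)\rceil,\qquad\Lambda(L,\nu)=(3/2)^{J(L,\nu)}L.$$

**Lemma 4.** *Let $0<\theta\le L/2$. Let $U=\Lambda(L,\nu)X$, where $\nu\le\sigma_m(X)\le\|X\|\le1$. From $U$, take $J(L,\nu)$ warm-up steps with parameter $1/2$, then one collapse step with $c=1-\theta/L$. The result is within $30/L$ of $\theta\,\mathrm{msign}(X)$ in spectral norm.*

*Proof.* Write $J=J(L,\nu)$. Let $L_iX_i$ be the iterate after $i$ warm-up steps, where $L_i=(3/2)^{J-i}L$. The derivative of $g_{1/2}$ at $Y$ is

$$E\mapsto E\big(\tfrac34I-\tfrac12Y^\top Y\big)+\big(\tfrac34I-\tfrac12YY^\top\big)E-\tfrac12YE^\top Y.$$

So $g_{1/2}$ is $2.1$-Lipschitz on the ball $\|Y\|\le1.04$. If $\|X_i-g_{1/2}^i(X)\|\le4L_i^{-2}$, then $X_i$ lies in this ball, and (4) gives

$$\|X_{i+1}-g_{1/2}^{i+1}(X)\|\le(8.4+0.52)L_i^{-2}\le4L_{i+1}^{-2}.$$

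The bound therefore holds for all $i\le J$.

The map $g_{1/2}$ acts on singular values, so (11) gives $\|g_{1/2}^J(X)-\mathrm{msign}(X)\|\le L^{-2}$. Thus $\|X_J-\mathrm{msign}(X)\|\le5L^{-2}$. The map $Y\mapsto Y-cYY^\top Y$ is $5$-Lipschitz on the same ball, and it sends $\mathrm{msign}(X)$ to $(\theta/L)\,\mathrm{msign}(X)$. By (5), the final error is at most $(25+1.04)/L$. ∎

### 3.4 Step 4: analysis for the two initializations

Let $L_\star=\max\{2K,30/\xi\}$. With $L\ge L_\star$ and $\theta=K$, Lemma 4 produces an iterate within $\xi$ of $K$ times a semi-orthogonal matrix. When $k\ge d$ we have $P=I$, so this is all that Lemma 3 requires.

**Step 4.1: proof of part (a).** Take $\eta_0=\Lambda(L_\star,1/2)/8\ge1$. By (3),

$$U_1=-2\eta_0\big((4-\eta_0^{-1})I-M\big)O,$$

whose singular values lie in $[4\eta_0,8\eta_0]$. Apply Lemma 4 with $\nu=1/2$, and then Lemma 3. This takes $O(N)$ steps, and all scales are at most $e^{O(N)}$.

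**Step 4.2: the first step from a Gaussian initialization.** A long step fails to launch any direction in which $UU^\top$ happens to agree with $M$. The next two lemmas show that this is unlikely. They are proved in Appendices A.2 and A.3.

**Lemma 5.** *Let $X\in\mathbb R^{d\times k}$ have rank $m$, let $A$ be symmetric, and let $\tau>0$. The set of $s\in\mathbb R$ with $\sigma_m\big((sXX^\top-A)X\big)\le\tau\sigma_m(X)$ has Lebesgue measure at most $2\pi d\tau/\sigma_m(X)^2$.*

**Lemma 6.** *Let $G\in\mathbb R^{d\times k}$ be standard Gaussian and $q=2dk/p$. Let $A$ be a fixed symmetric matrix, and let the columns of $V\in\mathbb R^{d\times m}$ be orthonormal eigenvectors of $A$. With probability at least $1-p/2$,*

$$\|G\|\le q\qquad\text{and}\qquad\sigma_m\big(V^\top(GG^\top-A)G\big)\ge q^{-c_1},$$

*where $c_1>0$ is an absolute constant.*

Let $V$ consist of $m$ leading eigenvectors of $M$. Since $M$ has rank at most $m$, we have $M=MVV^\top$. Write $U_0=\alpha G$, and define

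$$b=\alpha^3q^3+2\alpha q,\qquad\nu_1=\alpha^3q^{-c_1}/b.$$

For a deterministic $\eta_0\ge1$, identity (3) gives $U_1=-\eta_0\alpha^3(GG^\top-A)G$ with $A=\alpha^{-2}(M+\eta_0^{-1}I)$. On the event of Lemma 6,

$$U_1=\eta_0bX,\qquad\|X\|\le1,\qquad\sigma_m(X)\ge\sigma_m(V^\top X)\ge\nu_1. \tag{15}$$

If $k\ge d$, choose $L=\max\{L_\star,b\}$ and $\eta_0=\Lambda(L,\nu_1)/b$. Lemmas 4 and 3 then give (2).

**Step 4.3: subspace alignment when $k<d$.** We orthogonalize to a small random scale and launch a second time. Define

$$s_0=\frac{\xi\nu_1}8,\qquad\tau=\frac{ps_0}{4\pi d},\qquad\zeta=\frac{\tau\sqrt{s_0}}{10},$$

$$L'=\max\{b,30/\zeta\},\qquad L''=\max\{L_\star,3/s_0\}.$$

Draw $s$ uniformly from $[s_0,2s_0]$, independently of $G$, and put $\theta=\sqrt s\le1/2$. Take $\eta_0=\Lambda(L',\nu_1)/b$, and apply Lemma 4 with $L'$ and $\theta$. Only the collapse step depends on $s$.

We reach an iterate $U$ with $\|U-\theta O_1\|\le\zeta$, where $O_1=\mathrm{msign}(X)$ is independent of $s$. Since $X=O_1(X^\top X)^{1/2}$ and $\|X\|\le1$, the bound (15) gives $\sigma_k(V^\top O_1)\ge\nu_1$.

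Now take one step with $\eta=\Lambda(L'',\zeta)/3\ge1/s_0$. By (3), the result is $-\eta Y$, where

$$Y=(UU^\top-M-\eta^{-1}I)U.$$

We compare $Y$ with

$$\bar Y=\theta\,(sO_1O_1^\top-M-\eta^{-1}I)O_1.$$

Both $U$ and $\theta O_1$ have norm at most one, so $\|Y\|\le3$ and $\|Y-\bar Y\|\le5\zeta$. Conditionally on $G$, Lemma 5 gives $\sigma_k(\bar Y)\ge\theta\tau\ge10\zeta$ with probability at least $1-p/2$. On this event $\sigma_k(Y)\ge5\zeta$.

Lemma 4 therefore applies to $-Y/3$, with parameters $L''$ and $\zeta$ and with target scale $K$. It produces an iterate within $\xi$ of $KO$, where $O=\mathrm{msign}(-Y)$.

It remains to check the second hypothesis of Lemma 3. The projector $P=OO^\top$ satisfies $(I-P)Y=0$, and

$$\|Y+\theta MO_1\|\le5\zeta+\theta\,|s-\eta^{-1}|\le3\theta s_0.$$

Hence $\|(I-P)MO_1\|\le3s_0$. Because $MO_1=MV(V^\top O_1)$, we obtain

$$\|(I-P)M\|=\|(I-P)MV\|\le3s_0/\nu_1.$$

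Thus $\|M-PMP\|\le6s_0/\nu_1\le\xi$, and Lemma 3 gives (2).

**Step 4.4: counting the iterations.** The two exceptional events have total probability at most $p$. The quantities $b$, $1/\nu_1$, $1/\zeta$, $L'$ and $L''$ are at most $e^{O(N')}$. Each use of Lemma 4 therefore takes $O(N')$ steps, and its learning rates, their reciprocals and its iterates are at most $e^{O(N')}$. No parameter depends on $M$. This proves part (b). ∎

## 4 Analysis for linear transformers (proof of Theorem 3)

The gradients with respect to $W_Q$ and $W_K$ are $W_K\nabla f(Q)$ and $W_Q\nabla f(Q)^\top$. By (7) and induction, both matrices equal $O\,w_t(S)$ at time $t$, where

$$w_0(s)=\alpha,\qquad w_{t+1}=w_t-\eta_t(s^3w_t^2-s^2)w_t.$$

Fix an eigenvalue $s\in[1/\kappa_S,1]$ of $S$, and put $u_t=s^{3/2}w_t(s)$. Then $u_t$ follows the scalar factorization recursion (9) with $\lambda=s^2$.

We use Section 3 with relative tolerance $\varepsilon/2$ and absolute tolerance $\varepsilon/(2\kappa_S^2)$. Let $\nu=\frac38\kappa_S^{-7/2}$ and $\eta_0=\Lambda(L_\star,\nu)/(2\alpha)\ge1$. Then

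$$\frac{u_1}{\Lambda(L_\star,\nu)}=\frac{s^{3/2}}2\big(s^2-\alpha^2s^3+\eta_0^{-1}\big)\in[\nu,1].$$

Apply Lemma 4 and then Lemma 3, with $d=k=1$ and $M=s^2$. Their learning rates do not depend on $s$. After $O(\log\frac1\varepsilon\log\frac{\kappa_S}\varepsilon)$ steps,

$$|u_T^2-s^2|\le\frac\varepsilon2s^2+\frac\varepsilon{2\kappa_S^2}\le\varepsilon s^2.$$

The corresponding eigenvalue of the symmetric matrix $SQ_T$ is $s\,w_T(s)^2=u_T^2/s^2$. Hence $\|SQ_T-I\|\le\varepsilon$. ∎

## 5 Discussion

On matrix factorization, orthogonalizing the gradient is not necessary for condition-number-free convergence. The cubic term of the gradient already contains a Newton–Schulz iteration, and learning rates suffice to use it. The merged transformer objective has no such term, and there Muon is exponentially faster than every entrywise-preconditioned method.

Our schedule establishes an iteration complexity and is not a training recommendation. It needs the target accuracy in advance, it requires extended precision, and it drives the loss far above its initial value. We close with two directions.

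- *The exact rate.* When $\delta=\varepsilon$, Theorems 1 and 2 leave a gap between $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$. We do not know which is correct.
- *Stability.* A polynomial separation between Muon and GD on factorization from random initialization needs a further restriction, such as bounded iterates, monotone schedules or noisy gradients. It would be useful to know which of these suffice. Our argument also uses the exact form of the cubic term, so it does not cover matrix sensing or completion.

## A Proof of auxiliary lemmas for matrix factorization

### A.1 Proof of Lemma 1

**Step 1: a coordinate in which $g_h$ is almost a translation.** Put $z=\log\frac y{1-y}$ with $y=x^2$, so that $y(z)=e^z/(1+e^z)$. By (10), the map $g_h$ becomes $F(z)=z+D(y(z))$, where

$$D(y)=2\log\big(1+h(1-y)\big)-\log\big(1-2hy-h^2y(1-y)\big).$$

In this subsection, write $a=D(0)=2\log(1+h)$ and $b=D(1)=-\log(1-2h)$. Then $b/a=\gamma(h)/2$ and $h\le a\le2h$.

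For small $h$, the function $D$ is analytic on the complex disc $|y|\le2$, and there $D=2h+O(h^2)$. Cauchy's estimate gives $D'=O(h^2)$ on $|y|\le1$.

On the strip $\Omega=\{|\operatorname{Im}z|<\pi/2\}$ we have $\operatorname{Re}e^z>0$. Hence $|y|\le\min\{1,e^{\operatorname{Re}z}\}$ and $|1-y|\le\min\{1,e^{-\operatorname{Re}z}\}$. Since $y'=y(1-y)$, the following bounds hold on $\Omega$:

$$\operatorname{Re}F(z)\ge\operatorname{Re}z+h,\qquad F'(z)=1+O(h^2e^{-|\operatorname{Re}z|}), \tag{16}$$

$$F(z)=z+a+O(h^2e^{\operatorname{Re}z}),\qquad F(z)=z+b+O(h^2e^{-\operatorname{Re}z}). \tag{17}$$

**Step 2: orbits stay in a strip of constant width.** The map $F$ is real on the real axis. Integrating (16) vertically gives

$$|\operatorname{Im}F(z)|\le|\operatorname{Im}z|\,\big(1+O(h^2e^{-|\operatorname{Re}z|})\big).$$

Along any orbit segment $(z_l)$ in $\Omega$, the real part grows by at least $h$ per step. So $\sum_le^{-|\operatorname{Re}z_l|}=O(1/h)$, and the imaginary part grows by a total factor of at most $e^{O(h)}$.

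For small $h$, every orbit starting in $\Omega'=\{|\operatorname{Im}z|<3/2\}$ therefore remains in $\Omega$. The same sum and the chain rule give $(F^l)'=1+O(h)$ on $\Omega'$, uniformly in $l$.

By (17), the limit $\Phi(z)=\lim_{l\to\infty}(F^l(z)-lb)$ exists locally uniformly on $\Omega'$. It satisfies

$$\Phi'=1+O(h),\qquad\Phi(z)=z+O(he^{-\operatorname{Re}z}),\qquad\Phi(F(z))=\Phi(z)+b. \tag{18}$$

The last identity holds whenever $z$ and $F(z)$ both lie in $\Omega'$.

**Step 3: the periodic correction is exponentially small.** On $|\operatorname{Im}z|<5/4$, put $H_l(z)=\Phi(z-la)+lb$. By (18) and (17),

$$H_{l+1}(z)-H_l(z)=\Phi\big(F(z-(l+1)a)\big)-\Phi(z-la)=O(h^2e^{\operatorname{Re}z-la}).$$

So $H_l$ converges locally uniformly to an analytic function $H$, with

$$H'=1+O(h),\qquad H(z)=\Phi(z)+O(he^{\operatorname{Re}z}),\qquad H(z+a)=H(z)+b. \tag{19}$$

Define $c_h=H(0)$. By (18) and (19), $c_h=O(h)$.

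The function $H'$ has period $a$ and mean $b/a$, and it is bounded by $2$. Shifting the contour to $\operatorname{Im}z=\pm1$ bounds its $l$-th Fourier coefficient by $2e^{-2\pi|l|/a}\le2e^{-\pi|l|/h}$. On the real axis, the periodic function $H(z)-bz/a$ therefore has derivative $O(e^{-\pi/h})$. Hence

$$H(z)=\tfrac12\gamma(h)z+c_h+O(e^{-\pi/h}),\qquad z\in\mathbb R. \tag{20}$$

**Step 4: conclusion.** Let $z_0=\log\frac{w^2}{1-w^2}=2\log w+O(w^2)$ and $z_J=F^J(z_0)$. By (11), $e^{-z_J}\le W^{-2}$. We have $\Phi(z_J)=\Phi(z_0)+Jb$ and $Jb=\gamma(h)J\log(1+h)$. Combining these with (18)–(20) gives

$$z_J=\gamma(h)\log W+c_h+O\big(w^2+W^{-2}+e^{-\pi/h}\big).$$

Finally, $1-g_h^J(w)^2=(1+e^{z_J})^{-1}=\exp(-z_J+O(W^{-2}))$. ∎

### A.2 Proof of Lemma 5

Let $Z(s)=sXX^\top-A$ and $\psi(t)=\tau^2/(\tau^2+t^2)$. If $s$ belongs to the set in question, some unit vector $x$ in the range of $X$ satisfies $\|Z(s)x\|\le\tau$. Jensen's inequality gives

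$$x^\top\psi(Z(s))\,x\ge\frac{\tau^2}{\tau^2+\|Z(s)x\|^2}\ge\frac12.$$

Since $XX^\top\succeq\sigma_m(X)^2xx^\top$, it follows that $\operatorname{tr}\big(XX^\top\psi(Z(s))\big)\ge\sigma_m(X)^2/2$.

For every $s$, this trace is nonnegative and equals $\frac{\mathrm d}{\mathrm ds}\operatorname{tr}\big(\tau\arctan(Z(s)/\tau)\big)$. Its integral over $\mathbb R$ is thus at most $\pi\tau d$. Markov's inequality completes the proof. ∎

### A.3 Proof of Lemma 6

Markov's inequality gives $\|G\|_{\rm F}\le q$ with probability at least $1-p/8$. We also use the following standard bound for an $m\times m$ matrix $F$ with rows $f_i$:

$$\sigma_m(F)\ge m^{-1/2}\min_i\operatorname{dist}\big(f_i,\operatorname{span}\{f_l:l\ne i\}\big). \tag{21}$$

For invertible $F$, it holds because these distances are the reciprocals of the column norms of $F^{-1}$. For singular $F$, both sides vanish. Applied to a square submatrix of $G$, it gives $\mathbb P(\sigma_m(G)\le t)\le m^{3/2}t$.

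**Step 1: the bound without $V$.** Fix a symmetric matrix $A'$ and $p'\in(0,1/2]$. Write $G=\sqrt s\,X$ with $\|X\|_{\rm F}=1$. Then $s\sim\chi^2_{dk}$ is independent of $X$. Every chi-squared law assigns probability at most $\sqrt\ell$ to a set of measure $\ell\le1$.

Condition on $X$, and apply Lemma 5 with $\tau=p'^2\sigma_m(X)^2/(8\pi d)$. With probability at least $1-p'/2$,

$$\sigma_m\big((GG^\top-A')G\big)\ge\frac{p'^2\,\sigma_m(G)^3}{8\pi d\,\|G\|_{\rm F}^2}.$$

Combine this with the tail bounds for $\sigma_m(G)$ and $\|G\|_{\rm F}$. For an absolute constant $C$, with probability at least $1-p'$,

$$\sigma_m\big((GG^\top-A')G\big)\ge\big(p'/(dk)\big)^{C}. \tag{22}$$

If $k\ge d$, then $V$ is a square orthogonal matrix, and (22) with $p'=p/4$ proves the lemma.

**Step 2: the case $k<d$.** By rotational invariance, assume that $A=\operatorname{diag}(a_1,\dots,a_d)$ and that $V$ consists of the first $k$ coordinate vectors. Let $g_l^\top$ be the rows of $G$, and let $\Sigma=G^\top G$. The matrix $F=V^\top(GG^\top-A)G$ has rows $f_l^\top=g_l^\top(\Sigma-a_lI)$ for $l\le k$.

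Fix $i\le k$, and let $\mathcal I=\{i,k+1,\dots,d\}$. Choose a unit vector $v$ orthogonal to $\{f_l:l\le k,\ l\ne i\}$, as a measurable function of those rows. Let $G_{\mathcal I}$ consist of the rows of $G$ indexed by $\mathcal I$, and put

$$z=G_{\mathcal I}(\Sigma-a_iI)v.$$

The $i$-th distance in (21) is at least $|f_i^\top v|=|z_1|$. We bound the norm and the direction of $z$ separately.

For the norm, let $A_i$ be obtained from $A$ by replacing $a_{k+1},\dots,a_d$ with $a_i$. The vector $(GG^\top-A_i)Gv$ equals $z$ on $\mathcal I$ and vanishes elsewhere. Hence $\|z\|\ge\sigma_k((GG^\top-A_i)G)$, which is bounded below by (22).

For the direction, multiply $G_{\mathcal I}$ on the left by a fixed orthogonal matrix. This preserves the law of $G$, leaves $\Sigma$ and $v$ unchanged, and rotates $z$. So $z/\|z\|$ is uniform on the sphere, and $\mathbb P(|z_1|\le t\|z\|)=O(t\sqrt d)$.

Choose $p'$ and $t$ so that each of these two failure probabilities is at most $p/(8k)$. A union bound over $i$, together with (21), gives $\sigma_k(F)\ge q^{-c_1}$ with probability at least $1-p/4$. ∎

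## B Lower bound for GD in matrix factorization (proof of Theorem 2)

Take $M=\lambda I$ with $\lambda\in[0,1]$. Then $U_T=u_T(\lambda)O$, and by (9) the polynomial $u_T$ has degree $D\le3^{T-1}$.

The guarantee (2) implies $|u_T|\le2$ on $[0,1]$, as well as $|u_T(0)|\le\sqrt\varepsilon$ and $|u_T(10\varepsilon)|\ge2\sqrt\varepsilon$. So $|u_T'|\ge1/(10\sqrt\varepsilon)$ somewhere in $[0,1]$. Markov's inequality for polynomials gives $|u_T'|\le2D^2\max_{[0,1]}|u_T|\le9^T$ on this interval. Comparing the two bounds proves the theorem. ∎

## C Lower bound for Adam in in-context learning (proof of Theorem 4)

**Step 1: the instance.** Define

$$\beta=\frac{\sqrt{\kappa_S}-1}{\sqrt{\kappa_S}+1}\ge\frac13,\qquad\ell=\lceil\sqrt{\kappa_S}\rceil,\qquad T_\star=\frac{\sqrt{\kappa_S}}{12}\log\frac1{24\varepsilon},\qquad d=2\ell+3\lceil T_\star\rceil.$$

The $d\times d$ matrix $C=(\beta^{|i-j|})$ has a tridiagonal inverse, and its spectrum lies in $[\frac{1-\beta}{1+\beta},\frac{1+\beta}{1-\beta}]=[\kappa_S^{-1/2},\kappa_S^{1/2}]$ (Kac et al., 1953). Hence $S=\kappa_S^{-1/2}C^{-1}$ is tridiagonal and satisfies $\kappa_S^{-1}I\preceq S\preceq I$. It is the empirical covariance of the columns of $\sqrt d\,S^{1/2}$.

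**Step 2: the iterates are banded.** Suppose $Q_{ij}=0$ whenever $|i-j|>3t$. Then $S^2QS-S^2$ vanishes whenever $|i-j|>3t+3$. By (8) and induction, $(Q_T)_{ij}=0$ whenever $|i-j|>3T$.

**Step 3: the solution is far from banded.** Suppose that $T<T_\star$ and $\|SQ_T-I\|\le\varepsilon$. Then $\|Q_T-S^{-1}\|\le\varepsilon\kappa_S$.

Consider the block with rows $1,\dots,\ell$ and columns $\ell+3T+1,\dots,2\ell+3T$. On this block $Q_T$ vanishes, while $S^{-1}=\sqrt{\kappa_S}\,C$ has rank one and norm

$$\sqrt{\kappa_S}\,\beta^{3T+1}\,\frac{1-\beta^{2\ell}}{1-\beta^2}\ \ge\ \frac{\kappa_S\,\beta^{3T}}{24}.$$

Here we used $\beta\ge1/3$, $\beta^{2\ell}\le1/2$ and $1-\beta^2\le4/\sqrt{\kappa_S}$. Thus $\beta^{3T}\le24\varepsilon$. Since $\log(1/\beta)\le4/\sqrt{\kappa_S}$, this forces $T\ge T_\star$, a contradiction. ∎
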